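# Approximating power indices without randomness: tight bounds for complete simple games

Claude

*Autonomous unpublished manuscript*

**Abstract** The Banzhaf and Shapley–Shubik indices of an agent can both be estimated by testing a few random coalitions, whereas deterministic estimation needs exponentially many queries in general monotone games. We ask what randomness is worth when the agents can be ranked by desirability, that is, in complete simple games. The answer differs sharply between the two indices. Fix any additive accuracy $0<\epsilon<1/2$, and suppose that a complete game with $n$ agents is accessed only through value queries. The deterministic query complexity of the Banzhaf index is then $n^{\Theta(\log n)}$, whether or not the ranking is known. That of the Shapley–Shubik index is $\Theta(\log^2 n)$ if the ranking is hidden, and is bounded independently of $n$ if it is known. For sufficiently small $\epsilon$ and $n\ge 2/\epsilon^2$, we also find the dependence on the accuracy: $2^{\Theta(\epsilon^{-2}\log^2(\epsilon^2n))}$ queries for the Banzhaf index, and $2^{\Theta(1/\epsilon)}$ for the Shapley–Shubik index with a known ranking.

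**Keywords** Power indices · Complete simple games · Banzhaf power index · Shapley–Shubik power index · Query complexity · Derandomization

## 1 Introduction

Many procedures for making joint decisions can be described by saying which coalitions of agents win. Power indices summarize such a description by the probability that an agent is decisive. The Banzhaf index [3] takes this probability over a random coalition, and the Shapley–Shubik index [17] takes it over a random ordering of the agents.

Bachrach et al. [2] showed that either index can be estimated to within $\epsilon$, with constant confidence, from $O(1/\epsilon^2)$ random queries. They also showed that randomness is essential: a deterministic algorithm needs exponentially many queries to find a Banzhaf index to within $c/\sqrt n$, for a suitable constant $c$. They suggested looking for deterministic algorithms in restricted domains, and for domains in which one index is easy and the other is hard.

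Their discussion of ranking points to a natural domain. As they note, agents in a weighted voting game are easy to compare, while agents in a general game are not. Suppose that we keep comparability and discard the weights. We assume only that the game is monotone and that the agents can be ranked so that replacing a coalition member by a higher-ranked outsider never turns a win into a loss. Such games are called *complete*. Does the existence of a ranking make randomness unnecessary, and does one have to know the ranking?

We answer both questions for algorithms that access the game through value queries. Table 1 gives the results.

**Table 1** Deterministic queries needed to approximate a given agent's index, for any fixed additive accuracy $0<\epsilon<1/2$

| Domain | Shapley–Shubik | Banzhaf |
|---|---|---|
| Monotone games | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Complete games, hidden ranking | $\Theta(\log^2 n)$ | $2^{\Theta(\log^2 n)}$ |
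| Complete games, known ranking | $\Theta(1)$ | $2^{\Theta(\log^2 n)}$ |

The first row follows from a standard argument and is included for comparison. The other two rows are our contribution. The upper bounds use queries chosen in advance, and the lower bounds hold for adaptive algorithms.

The gap has a simple source. In a complete game, a coalition can be viewed as a path that counts its members among the top $t$ agents. Our algorithms query one coalition from each group of nearby paths, so their cost depends on how far a path can move without much effect on the index. The Shapley–Shubik index averages over all coalition densities, and tolerates a displacement of order $\epsilon t$. The Banzhaf index uses a single density, and tolerates only about $\epsilon\sqrt{t/\log n}$. This is smaller than the path's own fluctuations, so detail must be recorded at every scale.

### 1.1 Structure of the paper

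Section 2 defines the model, and Sect. 3 discusses earlier work. Section 4 gives the algorithms, first for a known ranking and then for a hidden one. Section 5 proves the matching lower bounds. Section 6 concludes.

## 2 Model and definitions

### 2.1 Complete simple games

A *simple game* on a set $I$ of $n\ge2$ agents is a function $v:2^I\to\{0,1\}$. All our games are monotone, and we allow constant games. Agent $j$ is *at least as desirable* as agent $k$ if $v(S\cup\{j\})\ge v(S\cup\{k\})$ for all $S\subseteq I\setminus\{j,k\}$. A *ranking* is an ordering in which each agent is at least as desirable as all later agents. A game is *complete* if it has a ranking.

We identify coalitions of $m$ ordered agents with strings $x\in\{0,1\}^m$. Put $P_t(x)=x_1+\dots+x_t$, and write
$$x\preceq y\quad\text{if}\quad P_t(x)\le P_t(y)\text{ for all }t.$$
A function $f:\{0,1\}^m\to\{0,1\}$ is *directed* if $x\preceq y$ implies $f(x)\le f(y)$.

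A game is directed exactly when the given order is a ranking. Indeed, adding a member, or replacing one by an earlier agent, moves a coalition up in $\preceq$. Conversely, if $x\preceq y$, then the $r$th member of $y$ is no later than the $r$th member of $x$. We can therefore reach $y$ by replacing the members of $x$ in turn and then adding the remaining members.

### 2.2 Power indices and queries

Let $\mu_p$ be the distribution in which each agent joins the coalition independently with probability $p$, and let $\nu=\int_0^1\mu_p\,dp$. Under $\nu$, the size of the coalition is uniform, and coalitions of equal size are equally likely. We write $\mu_p(f)$ and $\nu(f)$ for expectations.

Fix an agent $i$. For $S\subseteq I\setminus\{i\}$, put $v_0(S)=v(S)$ and $v_1(S)=v(S\cup\{i\})$. The Banzhaf and Shapley–Shubik indices are
$$\beta_i(v)=\mu_{1/2}(v_1)-\mu_{1/2}(v_0),\qquad sh_i(v)=\nu(v_1)-\nu(v_0).\tag{1}$$
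The second formula is Owen's [16]. If $v$ is complete, then $v_0$ and $v_1$ are directed with respect to the induced ranking.

An algorithm receives $n$, $i$ and $\epsilon$, and may query values $v(S)$. It has *accuracy $\epsilon$* if its output is within $\epsilon$ of the index for every game in the domain. The ranking is *known* if it is also part of the input, and *hidden* otherwise. We count queries in the worst case over games and agents. Implicit constants are absolute unless $\epsilon$ is said to be fixed.

## 3 Related work

Sampling estimates of power go back to Mann and Shapley [13]. The closest work to ours is [2], which gives confidence intervals and oracle lower bounds. Its deterministic lower bound concerns the Banzhaf index at accuracy $c/\sqrt n$, and its instances are not required to be complete. Improved sampling methods for weighted games appear in [19].

For weighted games, deterministic algorithms follow from pseudorandom generators for halfspaces [7,8,14]. By (1), these approximate the Banzhaf index to any fixed accuracy with polynomially many queries, even when the weights are hidden. Our lower bound shows that this does not extend to complete games.

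Complete games are also known as linear games, and as regular or 2-monotonic Boolean functions. Their structure is treated in [5,18]. Aziz [1] studies the complexity of finding desirability orders and power indices under explicit representations. Boros et al. [4] identify a complete game exactly from value queries, at a cost polynomial in $n$ and the number of minimal winning and maximal losing coalitions. That number can be exponential in $n$. We know of no earlier subexponential deterministic query bound for approximating either index in all complete games.

Several of our tools are borrowed. Treating the most important variables exactly and the others statistically is familiar from work on halfspaces [7]. Lemma 1 uses the sprinkling argument of percolation theory [9]. Lemma 2 is a discrete counterpart of the quantization of Brownian paths [6]. Replacing a function by the least monotone function consistent with the answers is a standard adversary strategy, used for numerical integration by Hinrichs, Novak and Woźniakowski [10]. Theorem 5 uses the averaging argument of Kővári, Sós and Turán [12].

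## 4 Approximating power indices without sampling

By (1), it suffices to approximate $\mu_{1/2}(f)$ or $\nu(f)$ for a directed function $f$. We group almost all coalitions into a small number of cells that do not depend on $f$, and show that $f$ is constant on most of them.

We use two standard estimates. If $Y$ is a sum of independent indicators, then $\Pr(Y\le \mathrm EY/2)\le e^{-\mathrm EY/8}$. If $x\sim\mu_p$ and $W_t=P_t(x)-pt$, the maximal form of Hoeffding's inequality [11] gives
$$\Pr\Big(\max_{t\le\ell}|W_t|\ge a\Big)\le 2e^{-2a^2/\ell}.\tag{2}$$

### 4.1 Nearby coalitions

We treat both indices together, with the parameters in Table 2. Here $C\ge128$ is a sufficiently large absolute constant.

**Table 2** Parameters of the construction

| Parameter | Banzhaf | Shapley–Shubik |
|---|---|---|
| $T$, the least power of two that is at least | $CL/\epsilon^2$ | $C/\epsilon$ |
| Number of stages $L$ | $\lceil\log_2(2+\epsilon^2n)\rceil$ | $\max\{L_0,\lceil\log_2n\rceil\}$ |
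| Number of recorded stages $L_0$ | $L$ | $3\log_2T$ |
| Tolerance $h_s$ | $2^{s/2}$ | $2^s$ |
| Grid $\mathcal G$ | $\{1/2\}$ | $\{k/K:0<k<K\}$, with $K=T/64$ |
| Error scale $\eta$ | $\sqrt{L/T}$ | $1/T$ |

In both cases $1/T\le\eta\le\epsilon/\sqrt C$. It is therefore enough to achieve error $O(\eta)$, with a constant independent of $C$.

Put $t_s=T2^s$ and $m=t_L\ge n$. We pad $f$ to $m$ variables by appending dummy agents. This preserves directedness and every $\mu_p(f)$. For $0\le s<L$, *stage $s$* is the integer interval $J_s=(t_s,t_{s+1}]$.

Let $\bar\mu$ be the average of $\mu_p$ over $p\in\mathcal G$. In the Banzhaf case, $\bar\mu=\mu_{1/2}$. In the Shapley–Shubik case, put $A=\sum_{p\in\mathcal G}\mu_p(f)$. Since $\mu_p(f)$ is nondecreasing in $p$, both $\nu(f)$ and $\bar\mu(f)=A/(K-1)$ lie in $[A/K,(A+1)/K]$. They differ by $O(\eta)$, so in both cases our task is to approximate $\bar\mu(f)$.

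Call $x$ and $y$ *close* if they agree on the first $T$ coordinates and
$$|P_t(x)-P_t(y)|\le3h_s\qquad\text{for all }s<L\text{ and }t\in J_s.$$
Call $x$ *unstable* if $f(y)\ne f(x)$ for some $y$ close to $x$. Let $u_p$ be the $\mu_p$-probability of being unstable.

**Lemma 1** *For every directed $f$, the average of $u_p$ over $p\in\mathcal G$ is $O(\eta)$.*

*Proof* Let $u_p^+$ be the probability of being both winning and unstable. It suffices to bound the average of $u_p^+$. The losing coalitions are then handled by applying the bound to the directed function $1-f(\mathbf 1-x)$, because complementation preserves closeness and $\mathcal G$ is symmetric about $1/2$.

Draw $X\sim\mu_p$, and obtain $X'$ by deleting each member $j$ independently with probability $\theta_j$. Let $D_s=(t_s/2,t_s]$, and suppose that
$$p\,\theta_j\ge64h_s/t_s\qquad\text{for all }s<L\text{ and }j\in D_s.\tag{3}$$

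Except with probability $\sum_se^{-pt_s/16}$, the coalition $X$ has at least $pt_s/4$ members in every $D_s$. Fix such an $X$. The expected number of deletions in $D_s$ is at least $16h_s$. Hence, with probability at least
$$1-\sum_se^{-2h_s}\ge1-\sum_{s\ge0}e^{-2\cdot2^{s/2}}>\frac12,$$
there are at least $3h_s$ deletions in every $D_s$. As $D_s$ precedes $J_s$, this event implies $X'\preceq y$ for every $y$ close to $X$. If $X$ is winning and unstable, it therefore implies $f(X')=0$. Since $f(X')\le f(X)$ always holds, we obtain
$$u_p^+\le2\big(\mathrm Ef(X)-\mathrm Ef(X')\big)+\sum_se^{-pt_s/16}.\tag{4}$$

In the Banzhaf case, take $\theta_j=128\cdot2^{-s/2}/T$ on $D_s$, and $\theta_j=0$ outside these intervals. This satisfies (3). The relative entropy of $X'_j$ with respect to a fair bit is at most $\theta_j^2$. By Pinsker's inequality,
$$\mathrm Ef(X)-\mathrm Ef(X')\le\Big(\tfrac12\sum_j\theta_j^2\Big)^{1/2}=64\sqrt{L/T}.$$
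The last term of (4) is $O(1/T)$, so $u^+_{1/2}=O(\eta)$.

In the Shapley–Shubik case, for $p=k/K$ take $\theta_j=1/k$ for all $j$. This satisfies (3), and $X'\sim\mu_{(k-1)/K}$. When we sum (4) over $k$, the differences telescope:
$$\sum_{p\in\mathcal G}u_p^+\le2+\sum_{k\ge1}\sum_{s\ge0}e^{-4k2^s}\le3.$$
The average is at most $3/(K-1)=O(\eta)$. □

### 4.2 Grouping coalitions into cells

Fix $p\in\mathcal G$, and let $W_t=P_t(x)-pt$. The *oscillation* of $x$ on $(a,a']$ is the maximum minus the minimum of $W_t$ over $a\le t\le a'$.

Cut each stage $s<L_0$ into *blocks* of length $\min\{h_s^2,t_s\}$, which is a power of two. Let $B$ be the total number of blocks. In the Banzhaf case, $B=TL$. In the Shapley–Shubik case, $T\le B\le2T+L_0\le3T$.

Given $x$, divide each block of stage $s$ into $R$ equal *pieces*, where $R$ is the least power of two for which every piece has oscillation at most $h_s$. Such an $R$ exists, because pieces of length one qualify. The *label* of $x$ consists of:

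1. the first $T$ coordinates of $x$;
2. the number $R$ for each block;
3. the integer $\lfloor W_a/h_s\rfloor$ for each piece $(a,a']$, where $s$ is its stage.

The label depends only on the first $t_{L_0}$ coordinates. It is *short* if it has at most $C_1B$ pieces in total, where $C_1$ is an absolute integer constant chosen below.

Stages $s\ge L_0$ occur only in the Shapley–Shubik case, and nothing is recorded about them. The *checkpoints* of such a stage are the $2T$ multiples of $h_s/2$ in $J_s$. Say that $x$ is *unbalanced* on a set $A$ of agents if
$$\big||x\cap A|-p|A|\big|>|A|/(4T).$$
Call $x$ *steady* if it is not unbalanced on $\{1,\dots,t\}$ for any checkpoint $t$. In the Banzhaf case every coalition is steady.

Put $\kappa_t=t/(16T^2)$. By (2), a random $x\sim\mu_p$ is unbalanced on a given set of size $t$ with probability at most $2e^{-2\kappa_t}$. Moreover,
$$\sum_{\text{checkpoints }t}\frac1{\kappa_t}\le\sum_{s\ge3\log_2T}2T\cdot\frac{16T}{2^s}=\frac{64}T.\tag{5}$$

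A *cell* is a nonempty set consisting of all steady coalitions with a given short label.

**Lemma 2** *There are at most $N=2^{O(B)}$ short labels. Any two coalitions in the same cell are close, and the cells have total $\mu_p$-probability $1-O(1/T)$.*

*Proof* Put $M=C_1B$. There are $2^T$ choices for the first part of a short label, and at most $2^M$ for the second. The first integer in the third part is determined by the first part. If a piece with tolerance $h$ records $z$, then the value of $W$ at the start of the next piece lies in $[(z-1)h,(z+2)h)$. Tolerances never decrease, so there are at most four choices for the next integer. We may thus take $N=2^T8^M$.

Suppose $x$ and $y$ share a cell. On a piece of stage $s$, their paths start within $h_s$ of each other, and each stays within $h_s$ of its starting value. They therefore differ by at most $3h_s$. If instead $t\in J_s$ with $s\ge L_0$, let $t'\ge t$ be the next checkpoint. Every steady coalition satisfies
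$$|W_t|\le|W_{t'}|+h_s/2\le t_{s+1}/(4T)+h_s/2=h_s.$$
Hence $x$ and $y$ are close.

Finally, let $r$ be a power of two. If a block of stage $s$ has $R>r$, then on one of $r$ intervals of length at most $h_s^2/r$, the path moves more than $h_s/2$ from its starting value. By (2), $\Pr(R>r)\le2re^{-r/2}$, so $\mathrm ER^2=O(1)$. The values of $R$ for different blocks are independent. For sufficiently large $C_1$, Chebyshev's inequality shows that the label is short with probability at least $1-1/B\ge1-1/T$. By (5), the probability of not being steady is $O(1/T)$. □

### 4.3 An algorithm for a known ranking

When the ranking is known, we can query one coalition from each cell.

**Algorithm 1** *RankedPower*$(i,\epsilon)$:

1. Order the agents other than $i$ by the ranking, choose the parameters in Table 2, and append the dummy agents.
2. For each $p\in\mathcal G$ and each of its cells $E$, compute $\mu_p(E)$ and a member $y_E\in E$.
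3. Return
$$\frac1{|\mathcal G|}\sum_{p\in\mathcal G}\sum_E\mu_p(E)\,\big(v_1(y_E)-v_0(y_E)\big).$$

**Theorem 1** *Let $0<\epsilon<1/2$. On complete games with a known ranking, Algorithm 1 has accuracy $\epsilon$. It makes $2^{O(\epsilon^{-2}\log^2(2+\epsilon^2n))}$ queries for the Banzhaf index and $2^{O(1/\epsilon)}$ queries for the Shapley–Shubik index. Its running time satisfies the same bounds up to a factor polynomial in $n$ and $1/\epsilon$.*

*Proof* Let $f$ be $v_0$ or $v_1$. If $x\in E$ is not unstable, then $f(x)=f(y_E)$ by Lemma 2. Therefore
$$\Big|\mu_p(f)-\sum_E\mu_p(E)f(y_E)\Big|\le u_p+O(1/T).$$
Averaging over $p$ and applying Lemma 1 gives error $O(\eta)$, as required. There are at most $2|\mathcal G|N=2^{O(B)}$ queries.

The counting argument of Lemma 2 enumerates the candidate labels. Membership in the cell with a given label can be tested by reading $x$ from left to right. It suffices to store $W_t$, its extreme values on the current piece and on the enclosing piece of twice the length, and a flag recording whether the division of the current block into $R/2$ pieces has failed. The flag verifies the minimality of $R>1$, since refinement cannot increase oscillation. There are polynomially many states, so dynamic programming finds $\mu_p(E)$ and a member of $E$, or detects that there is none. □

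### 4.4 Adaptations for a hidden ranking

We do not try to discover a hidden ranking. Instead, we run the sampling method of [2] on fixed lists that work for all rankings at once.

A list of coalitions, with empirical distribution $\hat\mu_p$, is *representative for $p$* if the following hold for every ordering of the $m$ agents:

(i) For each set $\Lambda$ of short labels, $\hat\mu_p(\text{label}\in\Lambda)\ge\mu_p(\text{label}\in\Lambda)-1/T$.

(ii) At most a fraction $192/T$ of the list is not steady.

**Lemma 3** *If a list is representative for $p$ and $f$ is directed with respect to some ordering, then $|\hat\mu_p(f)-\mu_p(f)|\le u_p+O(1/T)$, where $u_p$ refers to that ordering.*

*Proof* Let $\Lambda$ consist of the labels of the cells on which $f$ is identically one. Every steady coalition with label in $\Lambda$ wins. Every winning coalition that lies in a cell and is not unstable has its label in $\Lambda$. Thus
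$$\hat\mu_p(f)\ge\mu_p(\text{label}\in\Lambda)-193/T\ge\mu_p(f)-u_p-O(1/T).$$
The cells on which $f$ is identically zero give the opposite bound in the same way. □

**Theorem 2** *Let $0<\epsilon<1/2$. On complete games with a hidden ranking, deterministic nonadaptive algorithms achieve accuracy $\epsilon$ with $2^{O(\epsilon^{-2}\log^2(2+\epsilon^2n))}$ queries for the Banzhaf index, and with*
$$2^{O(1/\epsilon)}+\mathrm{poly}(1/\epsilon)\log^2n$$
*queries for the Shapley–Shubik index. For fixed $\epsilon$, the Shapley–Shubik index can also be approximated deterministically in polynomial time with $(\log n)^{O(1)}$ queries.*

*Proof* By Lemmas 1 and 3, it suffices to find a representative list for each $p\in\mathcal G$, and to return the average of $\hat\mu_p(v_1)-\hat\mu_p(v_0)$.

Draw $q$ independent coalitions from $\mu_p$, where
$$q=\big\lceil T^2(N+t_{L_0}\ln m)+T^4L\ln m\big\rceil.$$
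Condition (i) involves at most $m^{t_{L_0}}2^N$ events, one for each ordered choice of the first $t_{L_0}$ agents and each $\Lambda$. By Hoeffding's inequality, it fails with probability at most $m^{t_{L_0}}2^Ne^{-2q/T^2}<1/4$.

For (ii), let $t$ be a checkpoint and $A$ a set of $t$ agents. Let $Y_A$ count the listed coalitions that are unbalanced on $A$. Then
$$\mathrm Ee^{\kappa_tY_A}\le(1+2e^{-\kappa_t})^q\le e^{2q}.$$
By Markov's inequality, except with probability $m^{-2t}$,
$$Y_A\le\frac{2q+2t\ln m}{\kappa_t}=\frac{2q}{\kappa_t}+32T^2\ln m.$$
This holds for all $t$ and $A$ simultaneously, except with probability $\sum_{t\ge1}m^{-t}<1/4$. There are at most $2TL$ checkpoints. By (5), for every ordering, the number of listed coalitions that are not steady is then at most
$$128q/T+64T^3L\ln m\le192q/T.$$
So a representative list of length $q$ exists, and exhaustive search finds one without querying the game. Substituting the parameters into $2|\mathcal G|q$ gives the two query bounds.

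For the last assertion, we use almost independent bits [15]. For any $d,k,\zeta$, one can construct in time $\mathrm{poly}(d,2^k,1/\zeta)$ a list of $\mathrm{poly}(\log d,2^k,1/\zeta)$ strings in $\{0,1\}^d$ in which any $k$ coordinates are within total variation distance $\zeta$ of uniform. Use $\log_2K$ bits to generate each agent's membership, and take $k=T^4\log_2K$ and $\zeta=1/(T^4L)$.

Since $t_{L_0}=T^4$, condition (i) holds. For a set $A$ of size $t$, the list average of $(|x\cap A|-pt)^2$ is at most $t+2\zeta t^2$. The fraction unbalanced on $A$ is therefore at most $1/\kappa_t+32T^2\zeta$. Summing over the checkpoints gives at most $128/T$, which proves (ii). For fixed $\epsilon$, these lists have polylogarithmic length. □

## 5 Lower bounds for deterministic approximation

In this section $m=n-1$, and the other parameters are chosen afresh. Given a monotone function $f$ on the agents other than $i$, define
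$$v_f(S)=\begin{cases}f(S\setminus\{i\})&\text{if }i\in S,\\0&\text{otherwise.}\end{cases}$$
Then $\beta_i(v_f)=\mu_{1/2}(f)$ and $sh_i(v_f)=\nu(f)$. If $f$ is directed, then $v_f$ is complete, with $i$ ranked first. A query to $v_f$ needs at most one query to $f$, so it suffices to prove lower bounds for these two averages. In all the resulting games, a coalition and its complement cannot both win.

When $\epsilon$ is fixed, we write $\alpha=(1-2\epsilon)/4$. We begin with the first row of Table 1, which follows by the method of [10].

**Proposition 1** *For fixed $0<\epsilon<1/2$, approximating either index deterministically in all monotone games requires $2^{\Omega(n)}$ queries.*

*Proof* Let $f(x)=1$ exactly when $|x|\ge\alpha m$, and suppose the algorithm makes $Q$ queries on $f$. Let $g(x)=1$ exactly when $x$ contains a queried winning coalition. The algorithm gives the same output on $f$ and $g$, and $\mu_p(g)\le Qp^{\alpha m}$. Therefore
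$$\mu_{1/2}(f)-\mu_{1/2}(g)\ge1-o(1)-Q2^{-\alpha m},$$
$$\nu(f)-\nu(g)\ge1-2\alpha-o(1)-Q(1-\alpha)^{\alpha m}.$$
The relevant difference must be at most $2\epsilon=1-4\alpha$, which forces $Q=2^{\Omega(n)}$. □

### 5.1 Lower bounds for a known ranking

In a complete game, a winning query $y$ certifies that every $x\succeq y$ wins. We construct weighted voting games in which each query certifies very few of the coalitions just above the quota.

**Lemma 4** *Let $\lambda$ be $\mu_{1/2}$ or $\nu$, and let $\lambda'\le\lambda$ be a nonnegative measure. Let $Z$ be a nonnegative linear combination of the functions $P_t$, and let $H=\{x:\tau\le Z(x)\le\tau+\Delta\}$. Suppose that*
$$\lambda'(\{x\in H:x\succeq y\})\le\gamma\qquad\text{whenever }Z(y)\ge\tau.$$
*Then a deterministic algorithm that approximates $\lambda(f)$ to within $\epsilon$ for all directed $f$ needs at least $(\lambda'(H)-2\epsilon)/\gamma$ queries.*

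*Proof* Run the algorithm on the indicator $f$ of $Z\ge\tau$, and suppose it makes $Q$ queries. Let $g(x)=1$ exactly when $x\succeq y$ for some queried $y$ with $f(y)=1$. Both functions are directed, $g\le f$, and they agree on all the queries. The algorithm therefore gives the same output on both, and
$$2\epsilon\ge\lambda(f)-\lambda(g)\ge\lambda'(H)-Q\gamma.\qquad\square$$

**Theorem 3** *Consider deterministic algorithms with accuracy $\epsilon$ for the Banzhaf index in complete games with a known ranking.*

*(a) There is an absolute $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $n\ge2/\epsilon^2$, they require $2^{\Omega(\epsilon^{-2}\log^2(\epsilon^2n))}$ queries.*

*(b) For every fixed $0<\epsilon<1/2$, they require $n^{\Omega(\log n)}$ queries.*

*Proof* Let $b,L$ be positive integers with $b4^L\le m$. Starting from the first agent, form $b$ consecutive blocks of length $1$, then $b$ of length $4$, and so on up to length $4^{L-1}$. There are $B=bL$ blocks. Let the $k$th have length $\ell_k$ and last agent $e_k$, and put
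$$Z(x)=\sum_{k=1}^B\frac{P_{e_k}(x)}{\sqrt{\ell_k}},\qquad\Delta=\frac B{30}.$$
An agent in a block of length $4^s$ has weight at most $2b2^{-s}$ in $Z$. Under $\mu_{1/2}$, therefore,
$$\operatorname{Var}Z\le\frac14\sum_{s<L}b4^s(2b2^{-s})^2=b^3L=B^2\,\frac bL.\tag{6}$$

We claim that, for every $\tau$, Lemma 4 applies with $\lambda'=\mu_{1/2}$ and $\gamma=e^{-B/7}$. Fix $y$ with $Z(y)\ge\tau$, and put $d_k=P_{e_k}(x)-P_{e_k}(y)$. If $x\in H$ and $x\succeq y$, then
$$d_k\ge0\text{ for all }k,\qquad\sum_kd_k/\sqrt{\ell_k}\le\Delta.\tag{7}$$
Conditioned on the earlier blocks, $d_k$ is an integer translate of a binomial variable with $\ell_k$ fair trials. It takes any one value with probability at most $\min\{1/2,\ell_k^{-1/2}\}$. The conditional expectation of $\mathbf 1_{\{d_k\ge0\}}e^{-4d_k/\sqrt{\ell_k}}$ is thus at most
$$\min\{1/2,\ell_k^{-1/2}\}\Big(1+\frac{\sqrt{\ell_k}}4\Big)\le\frac34.$$
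Conditioning successively and applying Markov's inequality, we find that (7) has probability at most $e^{4\Delta}(3/4)^B\le e^{-B/7}$. This proves the claim.

For (a), take $L=\lceil\frac13\log_2(\epsilon^2n)\rceil$ and $b=\lfloor10^{-6}L/\epsilon^2\rfloor$. For small $\epsilon_0$, we have $b\ge1$ and $B=\Omega(L^2/\epsilon^2)$. Also $b4^L\le10^{-6}8^L/\epsilon^2\le m$.

By (6), the standard deviation of $Z$ is at most $B/(1000\epsilon)$. By Chebyshev's inequality, $Z$ lies in an interval of length $B/(250\epsilon)$ with probability at least $3/4$. This interval is covered by at most $0.12/\epsilon+1\le1/(4\epsilon)$ intervals of length $\Delta$. Hence some $\tau$ gives $\mu_{1/2}(H)\ge3\epsilon$. Lemma 4 yields the bound $\epsilon e^{B/7}$, which is $2^{\Omega(L^2/\epsilon^2)}$ when $\epsilon_0$ is small enough.

For (b), let $n$ be large, and take $L=\lfloor\frac13\log_2m\rfloor$, $b=\lfloor\alpha L/3600\rfloor$ and $\tau=\mathrm EZ-\Delta/2$. By (6) and Chebyshev's inequality, $\mu_{1/2}(H)\ge1-\alpha$. Lemma 4 yields the bound $3\alpha e^{B/7}=2^{\Omega(\log^2n)}$. □

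At $\epsilon=\sqrt{2/n}$, part (a) gives $2^{\Omega(n)}$. Thus the exponential hardness found in [2] at accuracy of order $1/\sqrt n$ persists, with a smaller base, even when a ranking exists and is known. The theorem also determines how much randomness is needed.

**Corollary 1** *Fix $0<\epsilon<1/2$. To approximate the Banzhaf index in complete games with success probability $2/3$ and polynomially many queries, $\Theta(\log^2n)$ random bits are necessary and sufficient in the worst case, with either a known or a hidden ranking.*

*Proof* If an algorithm uses at most $r$ random bits and $Q$ queries, the median of its outputs over all seeds is a deterministic estimate using $2^rQ$ queries. Theorem 3 gives $r=\Omega(\log^2n)$.

Conversely, take the list of Theorem 2 for accuracy $\epsilon/2$. Its proof permits any larger length, so we may assume the length is a power of two. Sampling $O(1/\epsilon^2)$ entries estimates the list average to within $\epsilon/2$ with probability $2/3$, and uses $O(\log^2n)$ bits. □

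The same method shows that the cost of Algorithm 1 for the Shapley–Shubik index is optimal up to the constant in the exponent.

**Theorem 4** *There is an absolute $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $n\ge1/\epsilon$, approximating the Shapley–Shubik index deterministically to within $\epsilon$ in complete games with a known ranking requires $2^{\Omega(1/\epsilon)}$ queries.*

*Proof* Take $B=\lfloor1/(100\epsilon)\rfloor$, which we may assume is at least $15$. Put
$$Z=P_1+\dots+P_B,\qquad\Delta=B/30,\qquad\lambda'=\int_{1/4}^{3/4}\mu_p\,dp.$$
The range $[0,B(B+1)/2]$ of $Z$ is covered by $16B$ intervals of length $\Delta$. Since $\lambda'$ has total mass $1/2$, some $\tau$ gives $\lambda'(H)\ge1/(32B)\ge3\epsilon$.

Define $d_k$ as in the proof of Theorem 3, with all blocks of length one. For $p\in[1/4,3/4]$, each value of $d_k$ has conditional probability at most $3/4$. The probability of (7) is therefore at most
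$$e^{4\Delta}\left(\frac{3/4}{1-e^{-4}}\right)^B\le e^{-B/8}.$$
Lemma 4 gives the bound $\epsilon e^{B/8}=2^{\Omega(1/\epsilon)}$. □

### 5.2 A lower bound for a hidden ranking

It remains to show that both logarithmic factors in the Shapley–Shubik bound of Theorem 2 are needed. The adversary chooses the ranking after seeing the queries. At each of about $\log n$ scales, it makes about $\log n$ queries misleading.

**Theorem 5** *For every fixed $0<\epsilon<1/2$, approximating the Shapley–Shubik index deterministically to within $\epsilon$ in complete games with a hidden ranking requires $\Omega(\log^2n)$ queries.*

*Proof* Let $f(x)=1$ exactly when $|x|\ge\alpha m$. This function is directed for every ordering, and $\nu(f)=1-\alpha+o(1)$. Suppose that $m$ is large and that the algorithm makes $Q\le c\ln^2m$ queries on $f$, where $c>0$ is sufficiently small in terms of $\alpha$.

We first divide the queried winning coalitions into groups, each with at least $\sqrt m$ agents in common. Put $r=\lfloor\ln m/(2\ln(2/\alpha))\rfloor$. While $q\ge1$ coalitions remain, consider a uniformly random group of $r'=\min\{r,\lceil\alpha q/2\rceil\}$ of them. An agent who belongs to $d$ of the remaining coalitions belongs to every member of the group with probability at least
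$$\left(\frac{\max\{d-r'+1,0\}}q\right)^{r'}.$$
The average of $d$ over the agents is at least $\alpha q$, and $r'-1\le\alpha q/2$. By convexity, the expected number of common agents is at least $m(\alpha/2)^{r'}\ge\sqrt m$. Remove a group attaining this bound, and repeat.

Each step removes either $r$ coalitions or at least a fraction $\alpha/2$ of those remaining. The number of groups is therefore
$$G\le Q/r+(2/\alpha)\ln(Q+1)+1.$$
Put $M=\lceil1/\alpha\rceil$ and $u=\lceil m^{1/4}\rceil$. For small $c$ and large $m$, we have $M^G\le m^{1/5}$, and hence $\sum_{j\le G}uM^j\le\sqrt m$. We can thus choose disjoint sets $A_1,\dots,A_G$ such that $|A_j|=uM^j$ and $A_j$ is contained in every coalition of group $j$.

Rank $A_1$ first, then $A_2$, and so on, with all other agents last. With respect to this ranking, let $g(x)=1$ exactly when
$$f(x)=1\quad\text{and}\quad P_t(x)\ge(1-\alpha)t\ \text{ for some }t\ge u.$$
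Then $g$ is directed and $g\le f$. If $y$ is in group $j$, then at $t=|A_1|+\dots+|A_j|$ we have
$$P_t(y)\ge|A_j|\ge(1-1/M)t\ge(1-\alpha)t.$$
So $g$ agrees with $f$ on every query, and the algorithm gives the same output on both.

For $p\le1-2\alpha$, Hoeffding's inequality gives $\mu_p(g)\le\sum_{t\ge u}e^{-2\alpha^2t}=o(1)$. Hence $\nu(g)\le2\alpha+o(1)$, and
$$\nu(f)-\nu(g)\ge1-3\alpha-o(1)>2\epsilon.$$
This contradicts the accuracy of the algorithm. □

## 6 Conclusions and future research

Random sampling treats the Banzhaf and Shapley–Shubik indices alike, but deterministic approximation separates them. In complete games, at any fixed additive accuracy below $1/2$, the Shapley–Shubik index can be approximated deterministically in polynomial time from value queries, even with a hidden ranking. The Banzhaf index needs $n^{\Theta(\log n)}$ queries even with a known ranking. This gives, in the oracle setting, a separation of the kind sought in [2], without complexity-theoretic assumptions.

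Our bounds are asymptotic, and we have not optimized their constants. The lower bounds concern value queries, and do not apply to algorithms that can inspect a description of the game.

Two questions remain for hidden rankings. Our optimal query lists are obtained by an existence argument, and it would be useful to construct lists of length $O(\log^2n)$ for the Shapley–Shubik index in polynomial time. It would also be interesting to determine the exact joint dependence on $n$ and $\epsilon$ for that index.
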